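# A Short Proof of the Ordinal Maximin Share Guarantee for Goods

Claude

*Autonomous unpublished manuscript*

## Abstract

The $\ell$-out-of-$d$ maximin share (MMS) of an agent is the most she can secure by splitting the goods into $d$ bundles and keeping the worst $\ell$. Hosseini, Searns, and Segal-Halevi proved that, for every integer $\ell\ge 1$, indivisible goods can be divided among $n$ agents with non-negative additive valuations so that each receives her $\ell$-out-of-$\lfloor(\ell+\frac12)n\rfloor$ MMS. We give a short proof of this theorem, for all $\ell$ and $n$, using plain bag-filling and one pigeonhole count. It simplifies and extends an argument of Akrami and Reichert for 1-out-of-$\lceil 3n/2\rceil$ MMS. The proof also shows that such an allocation can be computed in polynomial time.

## 1. Introduction

When indivisible goods are shared among $n$ agents, a natural benchmark for each agent is the value she could secure as the cutter in a cut-and-choose game. This is the *maximin share* (MMS) of Budish (2011). With three or more agents, it may be impossible to give everyone this value (Kurokawa, Procaccia, & Wang, 2018).

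An *ordinal* approximation relaxes the game: the agent cuts the goods into $d$ bundles and is left with the worst $\ell$ of them (Babaioff, Nisan, & Talgam-Cohen, 2021). Hosseini, Searns, and Segal-Halevi (2022) showed that, for additive valuations, this share can always be guaranteed when $d=\lfloor(\ell+\frac12)n\rfloor$. Their proof rescales the valuations and runs a restricted Lone Divider algorithm based on envy-free matchings. It bounds the value wasted by each divider through three cases and a four-step construction. Their algorithm also uses the exact MMS values, which are NP-hard to compute. This raises two questions:

> *(a) Does the full theorem have a short, elementary proof? (b) Can the same guarantee be attained in polynomial time?*

### 1.1 Our Contributions

We answer both questions positively, for non-negative additive valuations and all integers $\ell,n\ge1$.

In **Section 4**, we prove that an $\ell$-out-of-$\lfloor(\ell+\frac12)n\rfloor$ MMS allocation exists (Theorem 1). The proof consists of two short lemmas. Its only other ingredient is the standard reduction to ordered instances, which we prove in Section 3.3.

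In **Section 5**, we deduce from the same lemmas that such an allocation of $m$ goods can be found with $O(nm\log m)$ operations (Theorem 2). The polynomial-time algorithms of Hosseini et al. (2022) guarantee 1-out-of-$\lceil 3n/2\rceil$ MMS for $\ell=1$, and $\ell$-out-of-$\lceil d+15d^{2/3}+\ell\rceil$ MMS for $\ell\ge2$, with $d$ as above. Theorem 2 closes both gaps.

### 1.2 Techniques

**Bag-filling.** We start $n$ bags with consecutive blocks of the $\ell n$ best goods, and fill each bag until someone takes it. Suppose an agent is left out. Apart from some bags that she would have taken unfilled, all bags become unacceptable to her once at most $n-1$ goods are deleted.

**Counting.** Her maximin partition has $\lfloor n/2\rfloor$ bundles beyond the $\ell n$ that make up $n$ shares. By the pigeonhole principle, each spare bundle can pay for two deleted goods. The inequality $2\lfloor n/2\rfloor\ge n-1$ then gives a contradiction.

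## 2. Related Work

### 2.1 Ordinal MMS Approximations

For $\ell=1$, existence was proved for $d=2n-2$ by Aigner-Horev and Segal-Halevi (2022), and for $d=\lceil 3n/2\rceil$ by Hosseini and Searns (2021). After the theorem studied here, it was established for $d=4\lceil n/3\rceil$ (Akrami, Garg, Sharma, & Taki, 2024), for $d=n+O(\sqrt{n\log n})$ (Ezra & Garbuz, 2026), and for $d=n+O(\log^2 n)$ (Feige & Grinberg, 2026). These later bounds are stronger for large $n$. Their proofs are considerably longer, and they do not cover all pairs $(\ell,n)$.

### 2.2 Analyses of Bag-filling

The closest work, and the simplest earlier proof we know of a result of this kind, is due to Akrami and Reichert (2026, Section 3). While combining ordinal MMS with envy-based fairness, they give a short bag-filling proof for $\ell=1$ and $d=\lceil 3n/2\rceil$. The plan of deleting one good per bag, and showing that the maximin partition can afford the loss, appears in their proof. They carry it out by an induction that repeatedly swaps and redistributes goods in the partition, followed by a separate lemma for goods worth more than the share.

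Our Lemma 2 replaces both steps with a single selection from the unchanged partition. It applies to every $\ell$, and it gives the floor rather than the ceiling, as the full theorem requires.

Other ingredients also have precedents. Garg, McGlaughlin, and Taki (2019) start each bag with one of the $n$ best goods. The balanced bundles of Hosseini et al. (2022) contain $\ell$ of the $\ell n$ best goods, although not consecutive ones. Akrami et al. (2024, Lemma 3) prove a related pigeonhole inequality for normalized instances.

## 3. Preliminaries

### 3.1 Agents and Goods

An instance consists of a set $N=\{1,\dots,n\}$ of agents, a set $M$ of $m$ indivisible goods, and a valuation $v_i$ for each agent $i$. Valuations are non-negative and *additive*: $v_i(B)=\sum_{g\in B}v_i(g)$ for all $B\subseteq M$. An *allocation* is a partition $(A_1,\dots,A_n)$ of $M$, in which agent $i$ gets $A_i$. Parts of a partition may be empty.

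### 3.2 The Maximin Share

For integers $1\le\ell\le d$, define
$$
\mathrm{MMS}_i^{\ell\text{-out-of-}d}(M):=\max_{(P_1,\dots,P_d)}\ \min_{J\subseteq\{1,\dots,d\},\ |J|=\ell}\ \sum_{j\in J}v_i(P_j),
$$
where $(P_1,\dots,P_d)$ ranges over the partitions of $M$. An *$\ell$-out-of-$d$ MMS allocation* gives every agent at least this value. For each agent we fix a partition attaining the maximum, and call its parts her *MMS bundles*. Any $\ell$ of them are together worth at least her share.

Adding goods of value zero does not change any share, so we assume that $m\ge(\ell+1)n$.

### 3.3 Ordering the Instance

An instance is *ordered* if $M=\{g_1,\dots,g_m\}$ and $v_i(g_1)\ge\dots\ge v_i(g_m)$ for all $i$. It suffices to consider ordered instances (Bouveret & Lemaître, 2016), for the following reason.

Given any instance, let $v_i'(g_j)$ be the $j$-th largest of agent $i$'s values for single goods. The new instance is ordered and has the same shares. Take an allocation $A'$ for it. For $j=1,\dots,m$, let the owner of $g_j$ in $A'$ pick her favorite remaining good in the original instance. If this owner is $i$, she gains at least $v'_i(g_j)$, since only $j-1$ goods are gone. Hence each agent $i$ collects a value of at least $v'_i(A'_i)$.

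## 4. Ordinal Approximation by Bag-filling

**Theorem 1** (Hosseini et al., 2022). *Let $\ell,n\ge1$ be integers and let $d=\lfloor(\ell+\frac12)n\rfloor$. Every instance with $n$ agents and non-negative additive valuations has an $\ell$-out-of-$d$ MMS allocation.*

We assume that the instance is ordered, and write $\mu_i:=\mathrm{MMS}_i^{\ell\text{-out-of-}d}(M)$. Note that $d=\ell n+\lfloor n/2\rfloor$.

### 4.1 Filling the Bags

For $0\le k\le n$, let $T_k:=\{g_1,\dots,g_{k\ell}\}$, so that $T_0=\emptyset$. We call the blocks $S_j:=T_j\setminus T_{j-1}$, for $1\le j\le n$, the *seeds*. The goods outside $T_n$ are the *fillers*. An agent $i$ with threshold $t_i$ *accepts* a bundle $B$ if $v_i(B)\ge t_i$, and *rejects* it otherwise.

> **Algorithm 1: Bag-filling.**
>
> **Input:** An ordered instance and thresholds $t_1,\dots,t_n$.
>
> 1. Set $B_j:=S_j$ for $j=1,\dots,n$.
> 2. For $j=1,\dots,n$:
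>    - While all remaining agents reject $B_j$, add any unused filler to $B_j$. If a filler is needed and none is left, **fail**.
>    - Give $B_j$ to a remaining agent who accepts it. This agent leaves.
> 3. Hand out the unused fillers arbitrarily.

Unless it fails, the algorithm gives each agent $i$ a value of at least $t_i$. The next condition rules out failure.

**Definition 1** (Safe threshold). A number $t_i$ is *safe* for agent $i$ if, for every $k\in\{0,\dots,n-1\}$ and every set $L$ of at most $n-1$ fillers,
$$
v_i\big(M\setminus(T_k\cup L)\big)\ \ge\ (n-k)\,t_i. \tag{1}
$$

**Lemma 1.** *If every agent's threshold is safe, then Algorithm 1 does not fail.*

*Proof.* Suppose it fails at bag $B_r$, and let $i$ be a remaining agent. No filler is unused, so $B_1,\dots,B_n$ partition $M$. Since $i$ was present throughout, each filler was added to a bag that she rejected at that moment.

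The seeds are in descending order of value, so those that $i$ accepts are $S_1,\dots,S_k$ for some $k\ge0$. She rejects $B_r\supseteq S_r$, so $k<r$. The first $k$ bags received no fillers, and therefore their union is $T_k$.

From each of $B_{k+1},\dots,B_{r-1}$, delete the filler added last, if there is one. Let $L$ be the set of deleted goods, so $|L|\le n-1$. Agent $i$ now rejects each of $B_{k+1},\dots,B_n$, because each is a seed that comes after $S_k$, a bag that was about to receive a filler, or $B_r$. These $n-k$ bags partition $M\setminus(T_k\cup L)$, which contradicts (1). $\square$

### 4.2 Main Idea: Counting Marked Goods

**Lemma 2.** *The share $\mu_i$ is safe for agent $i$.*

*Proof.* Fix $k$ and $L$ as in Definition 1, and let $s:=\ell(n-k)$. *Mark* the $s$ goods of $T_n\setminus T_k$ and the goods of $L$. Fewer than $s+n$ goods are marked.

Since $|T_k|=k\ell$, at least $d-k\ell=s+\lfloor n/2\rfloor$ of the MMS bundles of $i$ are disjoint from $T_k$. Among these, choose $s$ bundles with the fewest marked goods, and let $U$ be their union.

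The set $U$ contains at most $s$ marked goods. Otherwise, some chosen bundle contains at least two, and hence so does each of the $\lfloor n/2\rfloor$ or more candidates that were not chosen. That would make at least $s+1+2\lfloor n/2\rfloor\ge s+n$ marked goods.

The set $M\setminus(T_k\cup L)$ contains every unmarked good of $U$. It also contains the $s$ most valuable marked goods, namely $T_n\setminus T_k$. So it is worth at least $v_i(U)$. Finally, $U$ consists of $n-k$ groups of $\ell$ MMS bundles, so $v_i(U)\ge(n-k)\mu_i$. $\square$

By Lemmas 1 and 2, Algorithm 1 does not fail with the thresholds $t_i=\mu_i$. This proves Theorem 1. $\square$

### 4.3 Limits of Algorithm 1

With an arbitrary filling order, the algorithm cannot guarantee $\ell$-out-of-$(d-1)$ MMS for any $\ell\ge 1$ and $n\ge2$.

**Example 1** (Tightness of the analysis). Let $0<\varepsilon<1/(4d)$. All agents value $2(d-1)$ *large* goods at $\frac12-\varepsilon$ each, and $d-1$ *small* goods at $2\varepsilon$ each. The goods form $d-1$ bundles of value $1$, so the $\ell$-out-of-$(d-1)$ MMS is $\ell$.

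Run Algorithm 1 with all thresholds equal to $\ell$, using the large fillers first. The small goods total less than $\frac12$, so $B_n$ needs at least $2\ell$ large goods, and in particular a large filler. If it gets one, then all earlier bags consist of large goods only, so each has at least $2\ell+1$ of them. Success thus requires $(2\ell+1)n-1$ large goods, but there are only $2(d-1)\le(2\ell+1)n-2$. $\blacksquare$

## 5. Ordinal Approximation in Polynomial Time

Although $\mu_i$ is hard to compute, the *largest* safe threshold has a closed form. For each $k$, the left-hand side of (1) is smallest when $L$ is the set $W:=\{g_{\ell n+1},\dots,g_{\ell n+n-1}\}$ of the $n-1$ best fillers. The largest safe threshold of agent $i$ is therefore
$$
\tau_i:=\min_{0\le k<n}\ \frac{v_i(M)-v_i(T_k)-v_i(W)}{n-k}. \tag{2}
$$
For $\ell=1$, this has the form of the truncated proportional share (Babaioff, Ezra, & Feige, 2022), applied to $M\setminus W$.

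**Example 2** (Computing a threshold). Let $n=3$ and $\ell=2$, so that $d=7$. Suppose agent $i$ has the values $9,8,5,4,4,3,3,2,2,2,1,1$. Then $v_i(M)=44$ and $v_i(W)=5$, so $\tau_i=\min\{39/3,\ 22/2,\ 13/1\}=11$. Her 2-out-of-7 MMS is $10$. $\blacksquare$

**Theorem 2.** *Given an integer $\ell\ge1$ and an instance with $n$ agents, $m$ goods and non-negative additive valuations, an $\ell$-out-of-$\lfloor(\ell+\frac12)n\rfloor$ MMS allocation can be computed with $O(nm\log m)$ arithmetic operations and comparisons. For rational values, the running time is polynomial in the input length.*

*Proof.* If $n=1$, give all goods to the agent. If $m\le d-\ell$, every partition into $d$ bundles has at least $\ell$ empty ones, so all shares are zero and any allocation will do. Otherwise $m>\ell(n-1)\ge(\ell+1)n/4$, so the padding in Section 3.2 multiplies $m$ by at most four.

Order the instance, run Algorithm 1 with $t_i=\tau_i$, and convert the result back as in Section 3.3. The algorithm does not fail by Lemma 1, and $\tau_i\ge\mu_i$ by Lemma 2.

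Ordering takes $O(nm\log m)$ operations. Evaluating (2) from prefix sums takes $O(m)$ per agent. Algorithm 1 tests a bag at most $m+n$ times, and each test costs $O(n)$ if running totals are kept. The conversion scans each agent's sorted list once. Every value computed is a signed sum of input values, possibly divided by an integer of at most $n$, so its bit length is polynomial. $\square$

## 6. Future Directions

By Example 1, any improvement of $d$ requires a change in the algorithm, for instance in the seeds or the filling order. For $\ell=1$, Akrami et al. (2024) reach $d=4\lceil n/3\rceil$ by starting each bag with two goods, at the price of a long analysis. It would be interesting to know whether a count like that of Lemma 2 can shorten their proof, and whether it can give $d=\ell n+n/3+O(1)$ uniformly in $\ell$.
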